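# Faster than Halving: Line Search for Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisection search minimizes a 1-d convex function to accuracy $\varepsilon$ with about $\log_2(1/\varepsilon)$ gradient queries, and golden-section search does so with about $1.44\log_2(1/\varepsilon)$ function queries. The $\Delta$-Bisection and $\Delta$-Secant algorithms of Orseau and Hutter exploit convexity, but their proven rates are still a factor 2 per query and a factor 2 per two queries.

We show that convexity improves the worst-case rate itself, for the certified error in function value (the $y^*$-gap). $\Delta$-Balance uses subgradients and reduces this gap at rate $2\sqrt2$ per query. It therefore needs only $(\frac23+o(1))\log_2(1/\varepsilon)$ queries, and it can do so while locating the minimizer at most one query later than bisection. $\Delta$-Split uses function values alone and has rate $2.02$ on every real-valued convex function, so it too is faster than bisection with gradients. Finally, no deterministic algorithm has a rate above $7/2$.

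## 1 Introduction

We study the number of queries needed to minimize a convex function on an interval, without smoothness or strong convexity.

Orseau and Hutter (2023) describe what is known about the minimum by an *optimality region* $\Delta$. Its width is the $x^*$-gap, and its height, the $y^*$-gap, is their stopping criterion. Their two main theorems state that $\Delta$-Bisection halves the $x^*$-gap with each gradient query, and that $\Delta$-Secant halves it with every two function queries. They prove no rate for the $y^*$-gap. We give faster algorithms for the $y^*$-gap in both settings.

With gradients, the reference result concerns convex functions whose values range over an interval of length $V$. The optimal number of queries lies between $\frac15\log_2(V/\varepsilon)$ and $\lceil\log_2(V/\varepsilon)\rceil$, and bisection attains the upper bound (Nemirovski, 1995, Lecture 1). $\Delta$-Bisection does not improve the leading coefficient (Example 1), and we know of no earlier algorithm that does. Our algorithm $\Delta$-Balance lowers the coefficient from 1 to $2/3$, and we raise the lower bound from $1/5$ to $0.553$.

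Without gradients, the best guarantee we know of is that of Fibonacci and golden-section search (Kiefer, 1953). Witzgall (1972) showed that convexity does not improve the worst case for *locating* the optimum, and suggested looking at its value instead. Den Boef and den Hertog (2007) gave a convex refinement of golden-section search, and a second method that halves the gap in value every two queries. Our algorithm $\Delta$-Split has a rate above 2 per *single* query.

| Coefficient of $\log_2(1/\varepsilon)$ | Earlier | This paper |
|---|---|---|
| Upper bound, values and subgradients | $1$ | $2/3$ (Theorem 3, Corollary 4) |
| Upper bound, values only | $1.44$ | $0.986$ (Theorem 8) |
| Lower bound, valid in both settings | $1/5$ | $0.553$ (Theorem 9) |

Our proofs track triangles bounded by tangents and secants. Such triangles appear in the two papers on convex line search cited above. They also underlie sandwich algorithms, which approximate a convex function on a whole interval with error bounds in terms of width times slope increase (Burkard et al., 1991; Rote, 1992). The new ingredients are the potentials attached to the triangles and the query rules derived from them. Convex *root finding* is a different problem (Gross and Johnson, 1959), for which superlinear minimax rates hold when the slopes are bounded away from zero and infinity (Wang et al., 2027).

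## 2 Notation and Background

Let $f:[x^{\rm left},x^{\rm right}]\to\mathbb R$ be convex, and let $y^*=\inf f$. A point $p^i$ has coordinates $(x^i,y^i)$. A *function query* at $x$ returns $f(x)$. A *gradient query* also returns an arbitrary subgradient, and counts as one query. The smallest value observed so far is $y^{\rm low}$. Arithmetic is exact.

Following Orseau and Hutter (2023), the optimality region $\Delta$ consists of the points $(x,y)$, with $x$ in the search interval and $y\le y^{\rm low}$, that respect the lower bounds given by convexity.

- With gradients, these bounds are the tangents at the two ends of the current interval.
- Without gradients, each line through two queried points is a lower bound outside the open interval between them.

The projections of $\Delta$ on the axes are the $x^*$-gap $\Delta^x$ and the $y^*$-gap $\Delta^y$. We always have $y^{\rm low}-y^*\le|\Delta^y|$.

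An algorithm has *rate* $\lambda$ if $|\Delta^y|\le C\lambda^{-n}$ after $n$ queries. Here $C$ depends on $f$ only through its range or its initial slopes. Rates are thus amortized: a single query need not reduce the gap.

## 3 Algorithms and limits for 1-d convex minimization

We treat gradient queries first, then function queries, and end with the lower bound.

### 3.1 $\Delta$-Balance: Rate $2\sqrt2$ with gradient information

Querying the middle of the $x^*$-gap cannot give a rate above 2.

**Example 1 ($\Delta$-Bisection on a lopsided function).** Take $f(x)=\max\{-\delta x,x\}$ on $[-1,1]$, with $0<\delta<1$. When the left end of the interval is $-d$, the $x^*$-gap is $[-d,\delta d]$. Its midpoint $-d(1-\delta)/2$ becomes the next left end. After $n$ iterations the error is $\delta(1-\delta)^n2^{-n}$. For $\delta=1/(n+1)$ this is at least $2^{-n}/(e(n+1))$.

Like bisection, $\Delta$-Balance keeps two points $x^0<x^1$ with subgradients $g^0<0<g^1$. A query replaces $x^1$ if its subgradient is positive, and $x^0$ if it is negative. If the initial signs are different from these, or a subgradient is zero, a minimizer is known and the search stops.

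The two tangents meet at some $x^c\in[x^0,x^1]$. Define
$$w^0=x^c-x^0,\qquad w^1=x^1-x^c,\qquad W=w^0+w^1,\qquad D=g^1-g^0,$$
and the potential
$$\Psi=D\sqrt{w^0w^1}.$$
By the AM–GM inequality,
$$|\Delta^y|=\min\{|g^0|w^0,\ g^1w^1\}\le\sqrt{|g^0|g^1w^0w^1}\le\frac\Psi2\le\frac{DW}4.\tag{1}$$
In particular, the search is over if $\Psi=0$.

**Lemma 2 (One gradient query).** Assume $\Psi>0$ and let $r=w^0/w^1$. Query at $x^0+\theta W$ with $0<\theta<1$, and let $g\ne0$ be the subgradient returned. Define
$$\rho^+(\theta)=\frac{\theta}{2\sqrt{r(1-\theta)}},\qquad \rho^-(\theta)=\frac{(1-\theta)\sqrt r}{2\sqrt\theta}.$$
The new potential satisfies $\Psi'\le\min\{1,\rho^+(\theta)\}\Psi$ if $g>0$, and $\Psi'\le\min\{1,\rho^-(\theta)\}\Psi$ if $g<0$. Moreover,
$$\rho^+(\theta)\rho^-(\theta)=\tfrac14\sqrt{\theta(1-\theta)}\le\tfrac18.\tag{2}$$

*Proof.* Equation (2) is immediate. Rescaling the $x$ axis does not change $\Psi$, so take $[x^0,x^1]=[0,1]$. By reflection it suffices to treat $g>0$.

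Let $a\in[0,\theta]$ be the abscissa where the new tangent meets the left tangent. After subtracting the left tangent, the new tangent is $(g-g^0)(x-a)$ and the right tangent is $D(x-w^0)$. At $x=1$ the right tangent equals $f$, so
$$(g-g^0)(1-a)\le Dw^1=\Psi/\sqrt r.$$
Hence
$$\Psi'=(g-g^0)\sqrt{a(\theta-a)}\le\frac{\Psi}{\sqrt r}\cdot\frac{\sqrt{a(\theta-a)}}{1-a}.\tag{3}$$
Now
$$\theta(1-a)=a(1-\theta)+(\theta-a)\ge2\sqrt{(1-\theta)\,a(\theta-a)},$$
so (3) gives $\Psi'\le\rho^+(\theta)\Psi$.

The new tangent is at least as high as the right tangent at $\theta$, and $g\le g^1$. It is therefore at least as high at $a$, which means $a\le w^0$. The last fraction in (3) is then at most $\sqrt{a/(1-a)}\le\sqrt r$, so $\Psi'\le\Psi$. ∎

$\Delta$-Balance picks the query that makes the two bounds equal, namely $\theta/(1-\theta)=r^{2/3}$.

**Algorithm 1 ($\Delta$-Balance).**

```python
def delta_balance(oracle, x0, x1, y_tol):
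  y0, g0 = oracle(x0);  y1, g1 = oracle(x1)
  if g0 >= 0: return x0
  if g1 <= 0: return x1
  while True:
    W  = x1 - x0
    w0 = (g1*W - (y1 - y0)) / (g1 - g0);  w1 = W - w0
    if min(-g0*w0, g1*w1) <= y_tol:
      return x0 if y0 <= y1 else x1
    x = x0 + W * w0**(2/3) / (w0**(2/3) + w1**(2/3))
    y, g = oracle(x)
    if g == 0: return x
    if g > 0: x1, y1, g1 = x, y, g
    else:     x0, y0, g0 = x, y, g
```

**Theorem 3 ($\Delta$-Balance gap reduction).** Assume $f$ has finite subgradients at both boundaries, and let $K$ be the initial value of $DW$. After $n$ queries beyond the two at the boundaries, Algorithm 1 has
$$|\Delta^y_n|\le\frac K4\,(2\sqrt2)^{-n}.$$

*Proof.* The chosen $\theta$ satisfies $\theta^{3/2}=r(1-\theta)^{3/2}$, that is, $\rho^+(\theta)=\rho^-(\theta)$. By (2), both are at most $8^{-1/2}$. Lemma 2 gives $\Psi_n\le8^{-n/2}\Psi_0$, and (1) concludes. ∎

The assumption on the slopes can be removed at a small cost.

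**Corollary 4 (Bounded functions).** Suppose it is known that $\sup f-\inf f\le V$, and let $0<\varepsilon<V$. A point with error at most $\varepsilon$ can be found and certified with
$$\tfrac23\log_2(V/\varepsilon)+\log_2\log_2(2V/\varepsilon)+O(1)$$
gradient queries, all of them interior.

*Proof.* Take the domain to be $[0,1]$. Every subgradient at $z\in(0,1)$ lies in $[-V/z,\ V/(1-z)]$. Let $J=\lceil\log_2(2V/\varepsilon)\rceil$. The points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le J$, cut $[0,1]$ into $2J$ cells. Run a binary search on the signs of the subgradients, treating the sign at 0 as negative and the sign at 1 as positive. Within $\lceil\log_2 2J\rceil$ queries it finds a zero subgradient or a cell where the sign changes.

If that cell is $[0,2^{-J}]$, the subgradient at $2^{-J}$ lies in $(0,2V]$. This point then has error at most $2V2^{-J}\le\varepsilon$. The rightmost cell is symmetric.

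Any other cell, of width $W$, is at distance at least $W$ from both 0 and 1. Thus $K\le2V$ on that cell, and Theorem 3 applies. ∎

Theorem 3 says nothing about the $x^*$-gap, but a safeguard recovers the halving rate of $\Delta$-Bisection. We allow the interval to lag behind bisection by one query, an idea used for root finding in the ITP method of Oliveira and Takahashi (2020).

Fix $m\ge1$. Let $X_t=2^tW_t/W_0$, which will stay below 2, and let $\bar\rho^\pm=\min\{1,\max\{\frac18,\rho^\pm\}\}$. *Safeguarded $\Delta$-Balance* chooses a $\theta\in(0,1)$ that solves
$$\frac{\bar\rho^+(\theta)}{(2-2\theta X_t)^m}=\frac{\bar\rho^-(\theta)}{(2-2(1-\theta)X_t)^m},\tag{4}$$
with both bases positive. Solving (4) uses no query.

**Theorem 5 (Both gaps at once).** Under the assumption of Theorem 3, safeguarded $\Delta$-Balance is well defined, and after $n$ iterations
$$|\Delta^x_n|\le W_n<2^{1-n}W_0,\qquad |\Delta^y_n|\le\frac K4\,2^m e^{0.55n/m}\,(2\sqrt2)^{-n}.$$
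In particular, for $\varepsilon\le K/2$ and $m=\sqrt{\log_2(K/\varepsilon)}$, it certifies accuracy $\varepsilon$ within $\frac23\log_2(K/\varepsilon)+O(\sqrt{\log(K/\varepsilon)})$ queries.

*Proof.* We have $X_0=1$. Assume $X_t<2$. The admissible values of $\theta$ form an open interval centered at $\frac12$. At its right end, either $2-2\theta X_t\to0$, or $\theta\to1$ and then $\bar\rho^+\to1$ and $\bar\rho^-\to\frac18$. In both cases the left side of (4) becomes the larger one. The opposite holds at the left end, so a solution exists by continuity.

Since $X_{t+1}$ is either $2\theta X_t$ or $2(1-\theta)X_t$, we get $X_{t+1}<2$. This proves the first bound.

Write $(2\theta-1)X_t/(2-X_t)=\tanh\zeta$. By Lemma 2 and (4), the query multiplies $\Psi/(2-X)^m$ by at most
$$\Gamma=\frac{\bar\rho^+}{(1-\tanh\zeta)^m}=\frac{\bar\rho^-}{(1+\tanh\zeta)^m}.$$
It follows that $e^{2m\zeta}=\bar\rho^-/\bar\rho^+\in[\frac18,8]$, so $|\zeta|\le(\ln8)/(2m)$.

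We still have $\bar\rho^+\bar\rho^-\le\frac18$. Indeed, if one factor was raised to $\frac18$ then the other is at most 1, and otherwise (2) applies. Using $\cosh\zeta\le e^{\zeta^2/2}$,
$$\Gamma^2\le\tfrac18(\cosh\zeta)^{2m}\le\tfrac18e^{(\ln8)^2/(4m)}\le\tfrac18e^{1.1/m}.$$
Hence $\Psi_n\le2^m8^{-n/2}e^{0.55n/m}\Psi_0$, and (1) gives the second bound. ∎

**Remark 6 (Comparison with $\Delta$-Bisection).** The guarantee of $\Delta$-Bisection starts from $|\Delta^x_0|$ rather than $W_0$. One preliminary query, at the end of $\Delta^x_0$ opposite the best point, finds a minimizer or shrinks the interval to $\Delta^x_0$. Theorem 5 thus matches that guarantee up to two queries.

### 3.2 $\Delta$-Split: Rate above 2 without a gradient

Without gradients, the minimum may lie on either side of the best point. We keep a triangle on each side and split the heavier one. The weight of a triangle depends mostly on the gap it leaves and slightly on its full height. The dependence on the height is what takes the rate past 2.

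#### 3.2.1 Weighted triangles

An *enclosure* is a possibly degenerate triangle $T=(p^0,p^c,p^1)$ with the following properties:

- $p^0$ and $p^1$ are distinct queried points, and $y^c\le y^0\le y^1$;
- $x^c$ lies in the closed interval between $x^0$ and $x^1$;
- $T$ contains the graph of $f$ over that interval.

Either order of $x^0$ and $x^1$ is allowed. Set
$$\alpha=\tfrac1{16},\qquad\beta=\tfrac{15}{16},\qquad\mu=1.03.$$
The *depth*, *height* and *weight* of $T$ are
$$d=y^0-y^c,\qquad h=y^1-y^c,\qquad\varphi(T)=d^\beta h^\alpha.$$
Note that $d\le\varphi(T)\le h$.

Suppose $d>0$, and query a point $p^q$ with $x^q$ strictly between $x^0$ and $x^1$. The line $p^1p^q$ meets the side $p^0p^c$ at a point $p^a$. The line $p^0p^q$ meets the side $p^cp^1$ at a point $p^b$.

Between $x^0$ and $x^q$, the graph lies in $T$, on or above the line $p^1p^q$, and on or below the chord $p^0p^q$. So it lies in the triangle $T^{\rm near}$ with vertices $p^0,p^a,p^q$. Likewise, between $x^q$ and $x^1$ it lies in the triangle $T^{\rm far}$ with vertices $p^q,p^b,p^1$. There are two outcomes.

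- If $y^q\ge y^0$, then $T^{\rm near}=(p^0,p^a,p^q)$ is an enclosure, and $f\ge y^0$ between $x^q$ and $x^1$.
- If $y^q<y^0$, then $T^{\rm near}=(p^q,p^a,p^0)$ and $T^{\rm far}=(p^q,p^b,p^1)$ are enclosures, and $f\ge y^0$ outside the interval of $T$.

**Lemma 7 (One function query).** Let $T$ be an enclosure with $d>0$, let $0<\tau\le0.55$, and query at
$$x^q=x^c+(1-\tau)(x^0-x^c)+0.54\,\tau\,\frac dh\,(x^1-x^c).\tag{5}$$

(a) If $y^q\ge y^0$, then $\mu\varphi(T^{\rm near})\le0.86\,\tau\,\varphi(T)$.

(b) If $y^q<y^0$, then $\varphi(T^{\rm far})+\mu\varphi(T^{\rm near})\le(1-0.89\tau)\,\varphi(T)$. When $\tau=0.55$, the factor improves to $0.495$.

*Proof.* Let $\gamma=\alpha^\alpha\beta^\beta$ and $\kappa=9/11$. Weighted AM–GM gives $A^\beta B^\alpha\le\gamma(A+B)$ for $A,B\ge0$. We use the numerical bounds
$$\gamma<0.792,\qquad\mu\gamma<\kappa,\qquad0.45^{-\alpha}<1.052,$$
$$0.45\cdot2^\alpha<0.47,\qquad0.46^\beta<0.483,\qquad0.45^\beta2^\alpha<0.494.$$

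**Coordinates.** Normalize $y^c=0$ and $y^0=1$, and put $k=1/h\in(0,1]$, so that $\varphi(T)=k^{-\alpha}$. Write
$$p^q=p^c+u(p^0-p^c)+kv(p^1-p^c),\qquad u,v\ge0,\quad u+kv\le1.$$
Then $y^q=u+v$. The ordinates of $p^a$ and $p^b$ are
$$a=\frac u{1-kv}\in[u,1],\qquad b=\frac v{1-u},$$
and they satisfy $y^q-a=v(1-ka)$ and $y^q-b=u(1-b)$.

The point with coordinates $(u^*,v^*)=(1-\tau,\ 0.54\tau)$ is interior to $T$, and by (5) its abscissa is $x^q$. So $x^q$ lies strictly between $x^0$ and $x^1$, and
$$(u-u^*)\,|x^0-x^c|=k\,(v-v^*)\,|x^1-x^c|.$$
The two distances are not both zero. Therefore
$$\text{either }\ u\ge u^*\text{ and }v\ge v^*,\qquad\text{or }\ u\le u^*\text{ and }v\le v^*.\tag{6}$$

**Part (a).** Here $u+v\ge1>u^*+v^*$, so (6) gives $u\ge1-\tau\ge0.45$. The near triangle has depth $1-a$ and height at most $v$. Since $1-a+akv=1-u$,
$$\frac{\varphi(T^{\rm near})}{\varphi(T)}\le(1-a)^\beta(akv)^\alpha a^{-\alpha}\le\gamma(1-u)u^{-\alpha}\le0.792\cdot1.052\,\tau.$$
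Multiplying by $\mu$ proves (a).

**Part (b).** Now $b<1$. The far triangle has depth $u(1-b)$ and height at most $h$. The near triangle has depth $v(1-ka)$ and height $1-a$. Hence
$$\frac{\varphi(T^{\rm far})}{\varphi(T)}\le\big(u(1-b)\big)^\beta,\qquad\frac{\varphi(T^{\rm near})}{\varphi(T)}=v^\beta(1-ka)^\beta\big(k(1-a)\big)^\alpha\le v^\beta.\tag{7}$$
Let $R=\big(\varphi(T^{\rm far})+\mu\varphi(T^{\rm near})\big)/\varphi(T)$. For $u>0$ we can eliminate $k$, because $(1-ka)^\beta(ka)^\alpha\le\gamma$ and $(1-a)/a\le(1-u)/u$. This gives
$$R\le\big(u(1-b)\big)^\beta+\kappa v^\beta\Big(\frac{1-u}u\Big)^\alpha=u^{-\alpha}\Big[u(1-b)^\beta+\kappa(1-u)b^\beta\Big].\tag{8}$$
When $u\ge0.45$, write $u=1-0.55s$ with $s\in(0,1]$. Then $u=(1-s)+0.45s$ and $\kappa(1-u)=0.45s$. Since $(1-b)^\beta+b^\beta\le2^\alpha$, inequality (8) yields
$$R\le u^{-\alpha}\Big[(1-s)(1-b)^\beta+0.47s\Big].\tag{9}$$
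By (6), the following three cases cover all possibilities.

*Case 1: $u\ge u^*$ and $v\ge v^*$.* Then $u\ge0.45$ and $b\ge0.54$. By convexity in $s$, we have $u^{-\alpha}\le1+0.052s$. So (9) gives
$$R\le(1+0.052s)(0.483-0.013s).$$
The right side increases on $[0,1]$, and so $R\le1.052\cdot0.47<0.495$.

*Case 2: $0.45<u\le u^*$.* Bernoulli's inequality gives $u^{-\alpha}\le1+\alpha(1-u)/u$. Also $(1-0.53s)/u\le47/45$. So (9) gives
$$R\le u^{-\alpha}(1-0.53s)\le1-\Big(\frac{53}{55}-\frac{47}{720}\Big)(1-u)\le1-0.89\tau.$$

*Case 3: $u\le0.45$ and $v\le v^*\le0.297$.* Write $u=0.45(1-z)$ with $z\in[0,1]$. If $z\ge0.8$, then (7) gives $R\le0.09^\beta+\mu\cdot0.297^\beta<0.44$.

Assume $z<0.8$. Hölder's inequality, applied to the first expression in (8), gives
$$R\le\big(u(1-b)+\kappa v\big)^\beta\Big(1+\kappa\frac{1-u}u\Big)^\alpha.$$
The second base is at most $0.9/u=2/(1-z)$. Since $v\le0.54\cdot0.55$, the first base is
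$$u+v\,\frac{0.45-u}{0.55(1-u)}\le0.45\Big(1-\frac{z(0.01+0.45z)}{0.55+0.45z}\Big).$$
On $[0,0.8]$ we have $0.55+0.45z\le0.91$ and $-\ln(1-z)\le z+1.4z^2$. For the latter it suffices to check $z=0.8$, as the power series has positive coefficients. Therefore
$$\Big(\frac R{0.45^\beta2^\alpha}\Big)^{16}\le\exp\Big(-\frac{15z(0.01+0.45z)}{0.91}+z+1.4z^2\Big)\le e^{0.84z-6z^2}\le e^{0.03}.$$
Thus $R\le0.494\,e^{0.03/16}<0.495$.

Finally, $0.495<1-0.89\tau$ for all $\tau\le0.55$, and Case 2 is empty when $\tau=0.55$. This proves (b). ∎

#### 3.2.2 $\Delta$-Split

The algorithm first queries both boundaries and the midpoint, obtaining $y^{\rm left},y^{\rm mid},y^{\rm right}$. Let $V_0$ be the largest of these values minus the smallest.

By convexity, the graph over the left half lies in the triangle formed by its two ends and the point $(x^{\rm left},\,2y^{\rm mid}-y^{\rm right})$. The right half is symmetric. If $y^{\rm mid}$ is a smallest value, we keep both triangles. Otherwise we keep only the one next to the best boundary, since $f\ge y^{\rm mid}$ on the other half. The triangles kept are enclosures of height at most $2V_0$.

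**Algorithm 2 ($\Delta$-Split).**

```python
def delta_split(f, x_left, x_right, y_tol):
  S = the one or two initial enclosures
  while largest depth in S > y_tol:
    T   = an enclosure of largest weight in S
    rho = weight(other enclosure) / weight(T)   # 0 if there is no other
    tau = min(0.55, (1 - 0.99*rho) / 1.74)
    y_q = f(x_q)                                # x_q from Equation (5)
    if y_q >= T.y0: replace T by T_near in S
    else:           S = {T_near, T_far}
  return best point
```

**Theorem 8 ($\Delta$-Split $\Delta^y$ reduction).** For every convex $f:[x^{\rm left},x^{\rm right}]\to\mathbb R$, after a total of $n\ge3$ function queries Algorithm 2 has
$$|\Delta^y_n|\le34\,V_0\cdot2.02^{-n}.$$
For $0<\varepsilon<V_0$, it certifies accuracy $\varepsilon$ with at most $0.986\log_2(V_0/\varepsilon)+7$ function queries.

*Proof.* The initialization and the two outcomes of Section 3.2.1 maintain the following invariant: every enclosure in $S$ has $y^0=y^{\rm low}$, and $f\ge y^{\rm low}$ outside their intervals. Hence $y^{\rm low}-y^*$ is at most the largest depth.

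The same holds for $|\Delta^y|$. Indeed, let $(x,y)\in\Delta$ with $y<y^{\rm low}$. The piecewise-linear interpolant of $(x,y)$ and the queried points is convex. The algorithm has run identically on it, so the invariant applies to it too.

Let $\varphi_1\ge\varphi_2$ be the two weights, where a missing enclosure has weight 0. Define
$$\Phi=\varphi_1+\mu\varphi_2=\min\{\varphi_1+\mu\varphi_2,\ \varphi_2+\mu\varphi_1\}.$$
The largest depth is at most $\Phi$, and initially $\Phi\le4.06V_0$. Since $4.06\cdot2.02^3<34$, it suffices to show that each query divides $\Phi$ by at least $2.02$.

Normalize $\varphi_1=1$ and $\varphi_2=\rho$. We need $\Phi'\le(1+1.03\rho)/2.02$. By the second expression for $\Phi$, we may place the factor $\mu$ on either new weight.

If $y^q\ge y^0$, Lemma 7(a) gives
$$\Phi'\le\rho+\frac{0.86}{1.74}(1-0.99\rho)\le\rho+\frac{1-0.99\rho}{2.02}=\frac{1+1.03\rho}{2.02}.$$
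If $y^q<y^0$ and $\tau=0.55$, Lemma 7(b) gives $\Phi'\le0.495<1/2.02$.

If $y^q<y^0$ and $\tau<0.55$, it gives
$$\Phi'\le1-\frac{0.89}{1.74}(1-0.99\rho)\le0.489+0.507\rho\le\frac{1+1.03\rho}{2.02}.$$
The query count follows from $1/\log_2 2.02<0.986$. ∎

### 3.3 No algorithm has a rate above $7/2$

We use a resisting oracle, in the manner of Nemirovski and Yudin (1983). Ours maintains a nearly flat floor that ends in a wall, as in Example 1.

**Theorem 9 (Lower bound).** Consider any deterministic algorithm that makes $n$ gradient queries in $[0,1]$ and outputs a point $\hat x\in[0,1]$, queried or not. There are a convex, piecewise-linear, 1-Lipschitz function $f$ and valid answers to the queries such that
$$f(\hat x)-y^*\ge\frac1{20000}\Big(\frac27\Big)^n.$$
Hence accuracy $\varepsilon$ requires at least $0.553\log_2(1/\varepsilon)-O(1)$ queries.

*Proof.* Treat $\hat x$ as query number $n+1$, and let $\delta=1/2000$.

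**The state.** The oracle maintains:

- a convex, piecewise-linear, 1-Lipschitz function $F$ that agrees with all past answers;
- an interval $[x^0,x^1]$ of width $W$, with no past query in its interior;
- parameters $U\in(0,1]$ and $s\in(0,7/23]$.

Put $y^0=F(x^0)$, $q=(1+s)^{-6}$ and $h=qUW$. On the interval, $F$ is the maximum of two lines. The *floor* passes through $(x^0,y^0)$ with slope $-\delta U$. The *wall* passes through $(x^1,y^0+h)$ with slope $U$.

Since $0<q<1$, each line coincides with $F$ on a segment of positive length, so both lie below $F$ everywhere. Thus $F\ge y^0$ outside $(x^0,x^1)$. Intersecting the two lines gives
$$y^0-\min F=\frac\delta{1+\delta}\,h\Big(\frac1q-1\Big)\ge\frac6{2001}\,hs.\tag{10}$$

Start with the interval $[0,1]$, $y^0=0$, $U=1$ and $s=1/5$, so that $hs>1/15$. We show that every query can be answered with $h's'\ge\frac27hs$. Taking $f$ to be the final $F$, inequality (10) then gives
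$$f(\hat x)-y^*\ge\frac6{2001}\cdot\frac1{15}\Big(\frac27\Big)^{n+1},$$
which implies the theorem.

**A threshold.** Define $\sigma,\bar s,\bar q,\theta$ and $\xi\in(0,1)$ by
$$\sigma=\tfrac27s,\qquad1+\bar s=\tfrac65(1+\sigma),\qquad\bar q=(1+\bar s)^{-6},$$
$$\theta=1-\Big(\frac{1+\sigma}{1+s}\Big)^6,\qquad\frac\xi{1-\xi}=\frac\sigma{\bar q(\bar s-\sigma)}.$$
Note that $\bar s\le7/23$ and $\theta<1-q$. We claim that
$$(1+2\delta)\,\xi\le\theta.\tag{11}$$
Let $z=\sigma/(1+\sigma)\le0.08$. Then
$$\frac\theta{1-\theta}=(1+2.5z)^6-1\ge15z\,(1+6.25z+20.8z^2+39z^3),$$
$$\frac\xi{1-\xi}=\frac{6^6}{5^5}\,z(1-z)^{-6}\le14.93z\,(1+6z+21z^2+69z^3).$$
The bound on $(1-z)^{-6}$ need only be checked at $z=0.08$, because its power series $1+6z+21z^2+\cdots$ has positive coefficients. The first cubic exceeds the second by $z(0.25-0.2z-30z^2)>0$. Therefore $(1-\xi)/\xi\ge1.004\,(1-\theta)/\theta$, which rearranges to $\theta/\xi\ge1+0.004(1-\theta)$. As $1-\theta\ge1.2^{-6}>1/3$, this proves (11).

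**Answering a query.** Use coordinates in which $x^0=y^0=0$ and $x^1=1$, so that $h=qU$. Let $x$ be the query.

*Case 1: $x\notin(0,1)$.* Answer according to $F$, and keep the state.

*Case 2: $0<x<\xi$.* Let $q_\sigma=(1+\sigma)^{-6}$, so that $\frac12<q_\sigma<1$ and $q=q_\sigma(1-\theta)$. By (11),
$$q+\delta x\le q_\sigma(1-\theta+2\delta x)\le q_\sigma(1-x).$$
In particular $q+\delta x<1-x$, which says that the floor is above the wall at $x$. Answer with the value and slope of the floor, keep $F$, and pass to the interval $[x,1]$.

Then $h'=U(q+\delta x)\ge h$ and $q'=(q+\delta x)/(1-x)\in[q,q_\sigma]$. So $s'\in[\sigma,s]$ and $h's'\ge h\sigma$.

*Case 3: $\xi\le x<1$.* Let $a=\xi(1-\bar q)$. The new wall is the line through $(a,0)$ and $(1,h)$. Its slope $U'=h/(1-a)$ is at most $U$, because $a<\theta<1-q$. The new floor passes through $(0,0)$ with slope $-\delta U'$. Replace $F$ by its maximum with these two lines.

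On $[0,1]$, each new line is at least as high as the one it replaces. At or to the left of 0, both are at most the old floor. At or to the right of 1, both are at most the old wall. So $F$ can only increase, and it is unchanged at every past query. All past values and subgradients remain valid.

Answer according to the new $F$, and pass to the interval $[0,\xi]$. Since $h'=U'(\xi-a)=\bar qU'\xi$, we have $s'=\bar s$. The definition of $\xi$ gives
$$h'=h\,\frac{\bar q\,\xi}{1-\xi+\bar q\,\xi}=h\,\frac\sigma{\bar s}.$$

In all three cases $h's'\ge h\sigma=\frac27hs$. ∎

## 4 Conclusion

Halving is not the optimal worst-case rate for the value of a 1-d convex minimization problem, even when only function values are available.

With subgradients, the best deterministic rate lies between $2\sqrt2$ and $7/2$. This determines the leading coefficient of the query complexity within a factor $1.21$, where the classical bounds leave a factor 5. Every rate below $2\sqrt2$ is also compatible with the $x^*$-gap guarantee of $\Delta$-Bisection, up to two queries.

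Without subgradients, the best rate is at least $2.02$, and we do not expect this constant to be tight. The exact rates in both settings remain open. Our results concern worst-case query counts in exact arithmetic, and we have not tested the algorithms experimentally.
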